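\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{hyp}[theo]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\pG}{\mathbb{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\bb}{\beta_{SNR}}
\newcommand{\bc}{\beta_{S}}
\newcommand{\samp}{s_{\mathrm{AMP}}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\MSE}{MSE}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}

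\title[Barriers beyond the message passing threshold]{Free energy barriers beyond the message passing threshold in rank-one matrix estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the bottleneck of the hard phase of rank-one matrix estimation survives into the easy phase. For every compactly supported prior, and at every threshold where the error of approximate message passing drops discontinuously, the quenched Franz--Parisi potential of the posterior has a spurious well on both sides of the threshold. Local Markov chains therefore mix exponentially slowly where message passing already succeeds. This establishes the persistence of metastability predicted by Antenucci, Franz, Urbani and Zdeborov\'a. We also prove an inequality obeyed by the equilibrium states of all mismatched posteriors. It gives an explicit region, which can extend into the easy phase, where simulated tempering started from the prior fails along every path of priors and likelihoods.
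\end{abstract}

\maketitle

\section{Introduction}

Recovering a vector from noisy measurements of its pairwise products is a basic task of high-dimensional inference. In the standard model, the signal $\bx^0\in\R^N$ has independent coordinates, and one observes each product $x_i^0x_j^0/\sqrt N$ through a noisy channel. Sparse PCA, community detection and submatrix localization are all of this form \cite{LKZ}.

When the prior and the channel are known, the smallest achievable error is given by the global maximum of a scalar replica symmetric potential \cite{BDM,LM}. The error of approximate message passing (AMP) is given by its first local maximum \cite{LKZ,MV}. The region where the two differ is the \emph{hard phase}. It ends at an \emph{algorithmic threshold}, where the error of AMP drops discontinuously. There is now strong evidence that efficient algorithms cannot beat this threshold, see for instance \cite{FJSW}. We ask whether Monte Carlo methods, the usual tool of Bayesian computation, can reach it.

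Early simulations suggested that they can \cite{DKMZ}. Antenucci, Franz, Urbani and Zdeborov\'a \cite{AFUZ} predicted the opposite. They solved the one-step replica symmetry breaking equations numerically for a sparse prior, and found metastable states beyond the algorithmic threshold. This picture has since been developed in the physics literature \cite{Sar,GMZ,ART}. The object that decides the question at the level of free energy barriers is the quenched Franz--Parisi potential \cite{FP}, the rate function of the overlap with the signal. Guionnet, Ko, Krzakala and Zdeborov\'a \cite{GKKZ} proved a Parisi-type formula for it, valid for mismatched priors and likelihoods and universal in the channel. The optimizer of their formula is not known, even in the Bayes-optimal case. We extract the barriers from the formula without identifying this optimizer.

Our results are the following.
\begin{itemize}
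\item Theorem~\ref{thm:main} shows that, for \emph{every} compactly supported prior and \emph{every} algorithmic threshold, the posterior has a spurious well on both sides of the threshold. The mean of the well is essentially no more accurate than AMP was before its jump. Hence all local Markov chains mix exponentially slowly strictly beyond the threshold.
\item Theorem~\ref{thm:temp} treats simulated tempering, started from the prior, along an arbitrary path of mismatched posteriors. Under an explicit scalar condition, every path to an accurate state crosses a first-order transition, and the chain is trapped for exponential time. The condition can hold beyond the algorithmic threshold.
\item Theorem~\ref{thm:sparse} quantifies these gaps for a planted submatrix of small relative size $\rho$, with Fisher information $\lambda$. AMP succeeds for $\lambda\rho^2>1/e$. Tempering fails along every path for $\lambda\rho^2<3/e^2$, and the posterior keeps its well up to $\lambda=e^{1/(44\rho)}$. By contrast, a suitable wrong prior has no uninformative well once $\lambda\rho^2>1/e$.
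\end{itemize}

Free energy barriers have been used to prove lower bounds for inference since \cite{Jer}. In the proportional regime considered here, the closest rigorous work is \cite{GJS}. It uses a Parisi formula to find a barrier for maximum likelihood in part of the hard phase of the sparse submatrix problem. Barriers for sublinear sparsity were obtained in \cite{BWZ,CMZ,CSZ}, and some of them extend far into the easy phase. The annealed Franz--Parisi potential is related to low-degree hardness in \cite{Ban,TWZ}, and \cite{TWZ} gives a sparse tensor model where the quenched potential predicts the wrong threshold. The known discrepancies thus concern particular sparse priors. Theorem~\ref{thm:main} shows that a discrepancy accompanies every discontinuity of AMP, however small. First-order transitions are known to slow down tempering \cite{BR}; the new point in Theorem~\ref{thm:temp} is that no path avoids them. That mismatch or overparametrization can help local search was observed in \cite{GZ,AFF,GJX}.

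The main difficulty is that the states in question lie off the Nishimori line, where we have no control on the number of steps of replica symmetry breaking. We work at the \emph{smallest} point of the support of the Parisi measure. There a spin sees the signal through a scalar Gaussian channel, and for pairwise interactions this channel depends continuously on all parameters. To avoid a barrier at the algorithmic threshold, the spin would have to apply the Bayes denoiser exactly. We show that this forces replica symmetry, which is ruled out. For tempering, we transport a state along the family of scalar channels, and obtain a stability inequality that does not involve the assumed prior.

Section~\ref{sec:setting} states the results. Section~\ref{sec:bottom} studies the bottom of the Parisi measure. Sections~\ref{sec:barrier} and~\ref{sec:proofmain} prove Theorem~\ref{thm:main}, Section~\ref{sec:temp} proves Theorem~\ref{thm:temp}, and Section~\ref{sec:sparse} proves Theorem~\ref{thm:sparse}.

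\section{Setting and main theorems}\label{sec:setting}

The coordinates of $\bx^0$ are independent with law $\pP_0$. Given $\bx^0$, the observations $(Y_{ij})_{i<j}$ are independent with laws $\pP_\out(\cdot\mid x_i^0x_j^0/\sqrt N)$. Let $g^0(y,w)$ be the log-likelihood of the channel, and let $\lambda$ be its Fisher information at $w=0$. An assumed prior $\pP_X$ and an assumed log-likelihood $g$ define the Gibbs measure
\begin{equation}\label{eq:gibbs}
d\pG_N(\bx)\propto\exp\Big(\sum_{i<j}g\Big(Y_{ij},\frac{x_ix_j}{\sqrt N}\Big)\Big)\,d\pP_X^{\otimes N}(\bx).
\end{equation}
It is the \emph{posterior} when $\pP_X=\pP_0$ and $g=g^0$. The following two hypotheses are in force throughout.

\begin{hyp}[Bounded Priors]
The measures $\pP_0$ and $\pP_X$ are supported in an interval $[-C,C]$, and $\pP_0$ is not a Dirac mass.
\end{hyp}

\begin{hyp}[Admissible Likelihood]\label{hyp:g}
Either the channel is Gaussian, $Y=w+W/\sqrt\lambda$, and $g(y,w)-g(y,0)$ is a linear combination of $yw$ and $w^2$; or $(g^0,g)$ satisfies the regularity and centering conditions of \cite[Hypotheses 2.2 and 2.3]{GKKZ}.
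\end{hyp}

With $Y\sim\pP_\out(\cdot\mid0)$, define $\beta\geq0$, $\bb$ and $\bc$ by
\[
\beta^2=\E(\partial_wg(Y,0))^2,\qquad \bb=\E[\partial_wg(Y,0)\partial_wg^0(Y,0)],\qquad \bc=\E\,\partial_w^2g(Y,0).
\]
Then $\bb^2\leq\lambda\beta^2$, and the posterior has $\beta^2=\bb=-\bc=\lambda$. The Gaussian model with these parameters has Hamiltonian
\begin{equation}\label{eq:ham}
H_N(\bx)=\sum_{i<j}\Big(\frac{\beta W_{ij}}{\sqrt N}x_ix_j+\frac{\bb}{N}x_ix_jx_i^0x_j^0+\frac{\bc}{2N}x_i^2x_j^2\Big),
\end{equation}
where the $W_{ij}$ are independent standard Gaussians. We write $R_{1,1}=\|\bx\|^2/N$ and $R_{1,0}=\bx\cdot\bx^0/N$, and $R_{1,2}$ for the overlap of two replicas.

Fix $Q>\beta^2C^2$. For a probability measure $\zeta$ on $[0,Q]$, write $\zeta(u)=\zeta([0,u])$, and let $\Phi=\Phi_{\zeta,\kappa}$ solve
\begin{equation}\label{eq:pde}
\partial_u\Phi+\tfrac12\big(\partial_h^2\Phi+\zeta(u)(\partial_h\Phi)^2\big)=0,\qquad
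\Phi(Q,h)=\log\int e^{hx+(\kappa-Q/2)x^2}d\pP_X(x).
\end{equation}
With $x^0\sim\pP_0$, set
\begin{equation}\label{eq:parisi}
\cP(\zeta;\kappa,\mu)=\E\Phi_{\zeta,\kappa}(0,\mu x^0)+\frac1{4\beta^2}\int u^2d\zeta(u),\qquad P(\kappa,\mu)=\min_\zeta\cP(\zeta;\kappa,\mu).
\end{equation}
When $\beta=0$, we take $\zeta=\delta_0$ and drop the last term. The function $P$ is convex and does not depend on $Q$. If $P^*$ is its Legendre transform, we let
\[
\varphi(S,M)=-P^*(S,M)+\frac{\beta^2+\bc}{4}S^2+\frac{\bb}{2}M^2 .
\]
The following is \cite[Theorems 2.6, 2.7 and Corollary 2.9]{GKKZ}, with the rate function in the form given by Chen and Issa \cite[Theorem 1.4 and Proposition 2.1]{CI}.

\begin{theo}[Quenched Large Deviations \cite{GKKZ,CI}]\label{thm:ldp}
Almost surely, the law of $(R_{1,1},R_{1,0})$ under $\pG_N$ satisfies a large deviation principle with speed $N$ and good rate function $\sup\varphi-\varphi$. The same holds for the model \eqref{eq:ham} with arbitrary parameters, and its free energy converges almost surely to $\sup\varphi$.
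\end{theo}

\subsection{Main results}

Let $Z$ be a standard Gaussian independent of $x^0$. For $y=ax^0+Z$, put
\[
\eta_a(y)=\E[x^0\mid y],\qquad \psi(a^2)=\E\,\eta_a(y)^2 .
\]
The function $\psi$ is bounded, continuous and increasing on $[0,\infty)$, and analytic on $(0,\infty)$ \cite{GWSV}. The state evolution of Bayes AMP is $s\mapsto\lambda\psi(s)$ \cite{LKZ,MV}. With a vanishing amount of side information, it converges to
\[
\samp(\lambda)=\inf\{s>0:\lambda\psi(s)<s\}.
\]
The matrix mean-square error at a fixed point $s$ is $\MSE(s)=(\E(x^0)^2)^2-\psi(s)^2$. The function $\samp$ is nondecreasing and right continuous. We call its discontinuities the \emph{algorithmic thresholds}.

For the posterior, let $\bar\varphi_\lambda(M)=\sup_S\varphi(S,M)$, so that $\sup\bar\varphi_\lambda-\bar\varphi_\lambda$ is the Franz--Parisi potential. A compact interval $I$ is a \emph{spurious well} if
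\[
\max_{\partial I}\bar\varphi_\lambda<\max_I\bar\varphi_\lambda<\sup_\R\bar\varphi_\lambda .
\]
We write $\langle\cdot\rangle_I$ for the average under $\pG_N(\cdot\mid R_{1,0}\in I)$.

\begin{theo}[A Barrier Beyond the Threshold]\label{thm:main}
Let $\lambda_0$ be an algorithmic threshold of $\pP_0$, and let $s_0=\samp(\lambda_0-)$. There is an interval $I$ that is a spurious well of the posterior for every $\lambda$ in a neighborhood of $\lambda_0$.

Moreover, if the channel is Gaussian, then for every $\epsilon>0$ and every $\lambda$ close enough to $\lambda_0$, almost surely,
\begin{equation}\label{eq:mse}
\liminf_{N\to\infty}\frac1{N^2}\E_W\big\|\langle\bx\bx^{\mathsf T}\rangle_I-\bx^0(\bx^0)^{\mathsf T}\big\|_F^2\geq\MSE(s_0)-\epsilon .
\end{equation}
\end{theo}

For $\lambda\geq\lambda_0$, the error of AMP is at most $\MSE(\samp(\lambda_0))$, which is strictly smaller than $\MSE(s_0)$.

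A Markov chain is \emph{$\delta$-local} if each step moves $\bx$ by at most $\delta\sqrt N$ in Euclidean norm. Its transitions may depend on the data in any way, and it need not be reversible. Glauber dynamics is $\delta$-local for every $\delta>0$ and all large $N$.

\begin{coro}[Slow Mixing]\label{cor:mix}
Let $I$ be a spurious well. There are $c,\delta>0$ such that almost surely, for large $N$, we have $\pG_N(R_{1,0}\in I)\leq e^{-cN}$, while every $\delta$-local chain with invariant measure $\pG_N$, started from $\pG_N(\cdot\mid R_{1,0}\in I)$, keeps $R_{1,0}$ in $I$ for $e^{cN}$ steps with probability at least $1-e^{-cN}$. In particular, all such chains have exponential mixing time on both sides of every algorithmic threshold.
\end{coro}

As usual for mixing time bounds, the initial law here depends on the signal. We do not treat Glauber dynamics from a product initialization, and we do not count the metastable states as in \cite{AFUZ}. The next result does concern an initialization that is independent of the signal.

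A \emph{tempering path} is a family $(\pG_{N,\theta})_{\theta\in[0,1]}$ of measures \eqref{eq:gibbs}, with log-likelihoods $\sum_{k=1}^nc_k(\theta)g_k$ and priors proportional to $e^{U_\theta}d\pP_X$. Here all the $g_k$ satisfy the same alternative of Hypothesis~\ref{hyp:g}, the $c_k$ are continuous with $c_k(0)=0$, and the bounded functions $U_\theta$ depend continuously on $\theta$ in the supremum norm. Thus $\pG_{N,0}$ is a product measure that ignores the data. The maximizers of $\varphi$ at level $\theta$ are its \emph{equilibrium states}.

A \emph{simulated tempering chain} is a Markov chain on pairs $(\theta,\bx)$, started from $\delta_0\otimes\pG_{N,0}$, that leaves invariant a finite mixture $\sum_\theta p_\theta\,\delta_\theta\otimes\pG_{N,\theta}$. The standard tuning makes $p$ uniform on polynomially many levels. For such a chain, $\delta$-local also means that $\theta$ moves by at most $\delta$ in each step.

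Let $\tilde\psi(s)=\psi(s)$ if $s\psi'(s)\leq\psi(s)$. Otherwise, with $y=\sqrt s\,x^0+Z$, let
\begin{equation}\label{eq:tildepsi}
\tilde\psi(s)=\psi(s)-\frac{(s\psi'(s)-\psi(s))^2}{s^2\psi''(s)+s^2\,\E[\Var(x^0\mid y)^3]-s\psi'(s)+\psi(s)} .
\end{equation}
The denominator is positive, as the proof of Lemma~\ref{lem:proj} shows.

\begin{theo}[No Tempering Path]\label{thm:temp}
Suppose that $\lambda\tilde\psi(s)<s$ for some $s>0$. For every tempering path and every $\epsilon>0$, there are $c,\delta>0$ such that the following holds almost surely for large $N$. Every $\delta$-local simulated tempering chain with $p_0\geq e^{-cN}$ satisfies
\[
R_{1,0}^2\leq\psi(s)R_{1,1}+\epsilon
\]
during its first $e^{cN}$ steps, with probability at least $1-e^{-cN}$. Moreover, if some level has an equilibrium state with $M^2>\psi(s)S$, then two distinct equilibrium states coexist at some level.
\end{theo}

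With $\psi$ in place of $\tilde\psi$, the assumption would say that AMP also stops before $s$. The correction in \eqref{eq:tildepsi} is what separates the two methods.

\begin{coro}[A Gap for Tempering]\label{cor:gap}
Let $\lambda_0$ be an algorithmic threshold with $s_0=\samp(\lambda_0-)>0$, and suppose that
\[
\psi''(s_0)>\E\big[\Var(x^0\mid\sqrt{s_0}\,x^0+Z)^3\big].
\]
Then there is $s<\samp(\lambda_0)$ with $\lambda\tilde\psi(s)<s$ for all $\lambda$ in a neighborhood of $\lambda_0$.
\end{coro}

\subsection{Examples}

\subsubsection{Unbalanced community detection}
Let $\pP_0$ be the centered two-point law with unit variance and weights $p$ and $1-p$. Join $i$ and $j$ with probability $\frac12(1+\sqrt{\lambda/N}\,x_i^0x_j^0)$. (Adding an independent uniform variable on $[0,1)$ to each observation gives an equivalent channel with a density.) By \cite{GWSV},
\[
\psi(s)=s+\big(\tfrac12(\E(x^0)^3)^2-1\big)s^2+o(s^2).
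\]
So for $p<\frac12-\frac1{\sqrt{12}}$, the Kesten--Stigum point $\lambda_0=1$ is an algorithmic threshold with $s_0=0$. By Corollary~\ref{cor:mix}, Glauber dynamics for the posterior is exponentially slow strictly above that point.

\subsubsection{Planted submatrix and planted dense subgraph}
Let $\pP_0=(1-\rho)\delta_0+\rho\delta_1$. Part (a) below is the known threshold of \cite{DM,LKZ}, included for comparison.

\begin{theo}[Sparse Signals]\label{thm:sparse}
Fix $\ell>0$ and $\epsilon\in(0,1)$. The following hold for all small enough $\rho$.
\begin{enumerate}
\item[(a)] If $\lambda\rho^2=\ell>1/e$, then $\psi(\samp(\lambda))\geq(1-\epsilon)\rho$.
\item[(b)] For all $e^{-1}\rho^{-2}\leq\lambda\leq e^{1/(44\rho)}$, the interval $[0,1/\lambda]$ is a spurious well of the posterior.
\item[(c)] If $\lambda\rho^2=\ell<3/e^2$, then Theorem~\ref{thm:temp} applies with $s=2$, and $\psi(2)\leq8\rho^2$.
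\item[(d)] If $\lambda\rho^2=\ell>1/e$, there is a finitely supported prior $\pP_X$ on an interval $[0,x_*]$, with $x_*>0$, such that for $g=g^0$ every local maximizer of $\varphi$ has $M\geq(1-\epsilon)\rho x_*$ and $S\leq\epsilon x_*^2$.
\end{enumerate}
\end{theo}

Local maximizers are always understood to have $\varphi>-\infty$. For $1/e<\ell<3/e^2$, the squared cosine between the AMP estimate and the signal tends to one as $\rho\to0$, while the corresponding bound for tempering is $8\rho$. In (d), thresholding a configuration at $x_*/2$ misses a fraction at most $2\epsilon$ of the planted set, and selects a fraction at most $4\epsilon$ of all coordinates. This is a statement about the potential only; we do not claim a mixing time bound for this prior.

\subsection{Outline of the Paper}

In Section~\ref{sec:bottom} we attach to each state a scalar channel with signal-to-noise ratio $\mu^2/q$, where $\mu$ is the field conjugate to $M$ and $q$ is the bottom of the Parisi measure. In Section~\ref{sec:barrier} we increase $|\mu|$ until this ratio reaches $s_0$, and show that the potential pushes strictly back there. When $s_0=0$, we bound the zero-field susceptibility instead. These strict inequalities survive a perturbation of $\lambda$, which is carried out in Section~\ref{sec:proofmain}. In Section~\ref{sec:temp} we show that no local maximizer of any model has a ratio $s$ with $\lambda\tilde\psi(s)<s$. This splits the equilibrium states along a tempering path into two separated sets. Section~\ref{sec:sparse} contains the computations for sparse signals.

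\section{The bottom of the Parisi measure}\label{sec:bottom}

If $\beta>0$, replacing each spin $x$ by $\sqrt\beta\,x$ reduces the model to $\beta=1$. We use this normalization in this section. We call the rescaled prior $\pi$, enlarge $C$ so that it bounds its support, and write
\begin{equation}\label{eq:norm}
\varphi(S,M)=-P^*(S,M)+\frac\gamma2S^2+\frac b2M^2,\qquad \gamma=\frac{\beta^2+\bc}{2\beta^2},\quad b=\frac{\bb}{\beta}.
\end{equation}
Note that $b^2\leq\lambda$. The parameter $\kappa$ can be absorbed into $\pi$, which changes $\Phi$ by a constant.

We recall the standard properties of the Parisi equation \cite{AC,JT1,JT2}. They are written there for the terminal condition $\log\cosh$. The proofs use only that it is strictly convex with bounded derivatives, which holds in \eqref{eq:pde} unless $\pi$ is a Dirac mass. In that case the statements are immediate.
\begin{enumerate}
\item[(P1)] $\Phi$ is convex in $h$ and $|\partial_h\Phi|\leq C$. Each higher $h$-derivative is bounded in terms of $C$ and $Q$. The function $\Phi$ and its $h$-derivatives are continuous in $(u,h,\zeta,\pi)$, for the weak topology on measures.
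\item[(P2)] Let $B$ be a Brownian motion independent of $x^0$, and let
\begin{equation}\label{eq:sde}
dX_u=\zeta(u)\partial_h\Phi(u,X_u)\,du+dB_u,\qquad X_0=\mu x^0 .
\end{equation}
Then $m_u=\partial_h\Phi(u,X_u)$ and $\chi_u=\partial_h^2\Phi(u,X_u)$ satisfy $dm_u=\chi_u\,dB_u$, and $\chi_u+\int_0^u\zeta(t)\chi_t^2\,dt$ is a martingale. We put $\Gamma(u)=\E m_u^2$, so that $\Gamma'(u)=\E\chi_u^2$.
\item[(P3)] For every bounded progressively measurable process $\alpha$,
\[
\E\Phi(0,\mu x^0)\geq\E\Big[\Phi\Big(Q,\mu x^0+\int_0^Q\zeta(u)\alpha_u\,du+B_Q\Big)-\frac12\int_0^Q\zeta(u)\alpha_u^2\,du\Big],
\]
with equality for $\alpha=m$.
\item[(P4)] The minimizer in \eqref{eq:parisi}, called the Parisi measure, is unique. A measure $\zeta$ is the minimizer if and only if it is supported on the minimizers of $D(t)=\int_t^Q(\Gamma(u)-u)\,du$.
\end{enumerate}
By the envelope theorem, $P$ is continuously differentiable, and at the Parisi measure
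\begin{equation}\label{eq:grad}
\partial_\mu P=\E[x^0m_u]\quad\text{for all }u,\qquad \partial_\kappa P=\E\,\partial_\kappa\Phi(Q,X_Q)\geq\Gamma(Q).
\end{equation}
At a local maximizer of \eqref{eq:norm}, the vector $(\gamma S,bM)$ is a subgradient of the convex function $P^*$. Therefore
\begin{equation}\label{eq:crit}
(S,M)=\nabla P(\gamma S,bM).
\end{equation}

Let $q=q(\pi,\mu)$ be the smallest point of the support of the Parisi measure. There is no drift in \eqref{eq:sde} before time $q$, so $X_q=\mu x^0+B_q$.

\begin{lem}[Continuity of the Smallest Overlap]\label{lem:bottom}
We have $\Gamma(q)=q$ and $\Gamma'(q)\leq1$. Moreover, $q$ is a continuous function of $(\pi,\mu)$.
\end{lem}

\begin{proof}
The derivative $D'(t)=t-\Gamma(t)$ is nonpositive at $0$ and positive at $Q$. Hence every minimizer of $D$ lies in $[0,Q)$ and satisfies $D'=0$ and $D''\geq0$. This gives the first claim.

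On $[0,q]$ the process $\chi_u$ is a martingale, so $\Gamma'$ is nondecreasing and at most one. Thus $\Gamma(u)\geq u$ on $[0,q]$. If equality held at some $u<q$, then $\Gamma'=1$ on $[u,q]$, and so $\chi_q=\chi_u$ almost surely. This forces $\partial_h^2\Phi(q,\cdot)\equiv1$, which is impossible because $\partial_h\Phi$ is bounded. So $q$ is the smallest minimizer of $D$.

Let $(\pi_n,\mu_n)\to(\pi,\mu)$. By compactness and uniqueness, the Parisi measures converge weakly, whence $\limsup q_n\leq q$. By (P1) and Gronwall's lemma, $D_n\to D$ uniformly. Every limit point of $q_n$ therefore minimizes $D$, and is at least $q$.
\end{proof}

Let $v=\Var(x^0)$. The best affine predictor of $x^0$ from $\sqrt s\,x^0+Z$ has second moment
\[
\psi_\lin(s)=(\E x^0)^2+\frac{sv^2}{1+sv}.
\]
For $s>0$ the function $\eta_{\sqrt s}$ is bounded and not constant, so $\psi_\lin(s)<\psi(s)$.

\begin{lem}[Bounds on the Overlap]\label{lem:overlap}
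Fix $s>0$ and let $M=\partial_\mu P$.
\begin{enumerate}
\item[(i)] If $\mu^2\leq sq$, then $M^2\leq q\,\psi(s)$.
\item[(ii)] If $\mu^2\geq sq$, then $|M|\leq|\mu|\sqrt{\psi_\lin(s)/s}+O(\mu^2)$ as $\mu\to0$, uniformly in $\pi$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $M=\E[x^0m_q]$ and $\E m_q^2=q$. If $q>0$, then $m_q$ is a function of a scalar channel with ratio $\mu^2/q$. So (i) follows from the Cauchy--Schwarz inequality.

For (ii), let $t=\mu^2/s\geq q$, and let $T$ be the tangent line to $\partial_h\Phi(q,\cdot)$ at $0$, with slope $T'\geq0$. Since $\|X_q\|_{L^4}=O(|\mu|)$, (P1) and Lemma~\ref{lem:bottom} give
\[
\|m_q-T(X_q)\|_{L^2}=O(\mu^2),\qquad T'\leq1+O(|\mu|).
\]
Put $h=\mu x^0+B_t$. Then $\E T(h)^2=\E T(X_q)^2+(T')^2(t-q)\leq t+O(|\mu|^3)$, and $M=\E[x^0T(h)]+O(\mu^2)$. As $T(h)$ is an affine function of a channel with ratio $s$, we have $(\E[x^0T(h)])^2\leq\psi_\lin(s)\,\E T(h)^2$.
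\end{proof}

We will also use the explicit solution for $\zeta=\delta_q$ and $\kappa=0$. For $u\geq q$,
\begin{equation}\label{eq:rs}
\Phi(u,h)=\Lambda(u,h):=\log\int e^{hx-ux^2/2}\,d\pi(x).
\end{equation}
The drift in \eqref{eq:sde} is then a posterior mean. Given $X_q$, the process $(X_{q+t}-X_q)_{t\geq0}$ has the law of $(tx+B_t)_{t\geq0}$, where $x$ is independent of $B$ and has law proportional to $e^{X_qx-qx^2/2}d\pi(x)$.

\section{The barrier at the threshold}\label{sec:barrier}

Let $\lambda_0$ be an algorithmic threshold. Multiplying the signal and the spins by $\lambda_0^{1/4}$ and dividing $\lambda$ by $\lambda_0$ leaves the Bayes-optimal Hamiltonian \eqref{eq:ham} unchanged. So we may assume that $\lambda_0=1$. In this section $\lambda=1$, $\pi=\pP_0$ and $\kappa=0$. We write $q(\mu)$ for $q(\pP_0,\mu)$, and
\[
M(\mu)=\partial_\mu P(0,\mu),\qquad \Xi(\mu)=P(0,\mu)-\frac{\mu^2}2 .
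\]
Let $s_0=\samp(1-)<s_1=\samp(1)$. By continuity, both are fixed points of $\psi$. We have $\psi(u)\geq u$ on $[0,s_1]$, and by analyticity equality cannot hold on an interval. Hence
\begin{equation}\label{eq:area}
\int_t^{s_1}(\psi(u)-u)\,du>0\qquad\text{for all }0\leq t<s_1 .
\end{equation}
The goal of this section is the following statement.

\begin{prop}[A Trapping Interval]\label{prop:interval}
There are $\mu_-<0<\mu_+$ such that $\Xi'(\mu_-)>0>\Xi'(\mu_+)$, and every critical point of $\Xi$ in $[\mu_-,\mu_+]$ satisfies $\mu^2\leq s_0q(\mu)$.
\end{prop}

We first record that the replica symmetric state at $s_0$ is unstable.

\begin{lem}[Failure of Replica Symmetry]\label{lem:noRS}
If $\mu x^0$ has the law of $s_0x^0$, then the Parisi measure is not $\delta_{s_0}$.
\end{lem}

\begin{proof}
Otherwise, by the description following \eqref{eq:rs}, $X_u$ has the law of $ux^0+B_u$ for $u\geq s_0$. So $\Gamma(u)=\psi(u)$ there. Since $s_1\leq C^2<Q$, \eqref{eq:area} gives $D(s_1)<D(s_0)$, contradicting (P4).
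\end{proof}

\subsection{Rigidity of the Bayes denoiser}

\begin{lem}[Rigidity]\label{lem:rigid}
Suppose that $s_0>0$. If $\mu\neq0$ and $\mu^2=s_0q(\mu)$, then $|M(\mu)|<|\mu|$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:overlap}(i), $M^2\leq q\psi(s_0)=\mu^2$. Suppose that equality holds, and put $c=q/\mu$, so that $c^2=q/s_0$. The posterior mean of $x^0$ given $X_q=h$ is $\partial_h\Lambda(s_0,h/c)$, and it has second moment $s_0$. By the equality case of the Cauchy--Schwarz inequality, $\partial_h\Phi(q,\cdot)$ is proportional to it. Since $\partial_h\Phi(q,\cdot)$ is increasing and $\E m_q^2=q$, we get
\begin{equation}\label{eq:rigid}
\partial_h\Phi(q,h)=c\,\partial_h\Lambda(s_0,h/c)\qquad\text{for all }h .
\end{equation}

Let $[x_-,x_+]$ be the convex hull of $\supp\pP_0$, and let $\Delta(u,h)=\Lambda(u,h)-\Phi(u,h)$. Subtracting the equations for $\Lambda$ and $\Phi$ gives
\[
\partial_u\Delta+\tfrac12\partial_h^2\Delta+\tfrac12\zeta(u)(\partial_h\Lambda+\partial_h\Phi)\partial_h\Delta=-\tfrac12(1-\zeta(u))(\partial_h\Lambda)^2,\qquad\Delta(Q,\cdot)=0 .
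\]
So there is a diffusion $\tilde X$ with bounded drift and $\tilde X_q=h$ such that
\begin{equation}\label{eq:FK}
\Delta(q,h)=\frac12\int_q^Q(1-\zeta(u))\,\E\big[\partial_h\Lambda(u,\tilde X_u)^2\big]\,du .
\end{equation}
In particular $\Delta$ is bounded. Hence the convex function $\Phi(q,\cdot)$ has the same asymptotic slopes $x_\pm$ as $\Lambda$. Now \eqref{eq:rigid} shows that $c\,[x_-,x_+]=[x_-,x_+]$. Thus either $c=1$, or $c=-1$ and $x_-=-x_+$. In both cases $q=s_0$, $\mu=cs_0$, and
\begin{equation}\label{eq:Delta}
\Delta(q,h)=\Lambda(q,h)-\Lambda(q,ch)+\Delta(q,0).
\end{equation}

Let $A=\frac12\int_q^Q(1-\zeta(u))\,du$, and suppose that $A>0$. By \eqref{eq:FK}, $\Delta(q,h)\to Ax_\pm^2$ as $h\to\pm\infty$. If $c=1$, then $\Delta(q,\cdot)$ is constant, so again $x_-=-x_+$. For either value of $c$, \eqref{eq:Delta} gives $\Delta(q,h)+\Delta(q,-h)=2\Delta(q,0)$. Letting $h\to\infty$ yields $\Delta(q,0)=Ax_+^2$. This contradicts \eqref{eq:FK}, because $|\partial_h\Lambda|<x_+$ everywhere.

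Therefore $A=0$, so $\zeta=\delta_{s_0}$ and $\Delta(q,\cdot)=0$. If $c=-1$, then \eqref{eq:Delta} shows that $\Lambda(q,\cdot)$ is even, so $\pP_0$ is symmetric. In both cases $\mu x^0$ has the law of $s_0x^0$, which contradicts Lemma~\ref{lem:noRS}.
\end{proof}

\subsection{The zero-field susceptibility}

Take $\mu=0$. Given $X_Q$, draw $x$ with law proportional to $e^{X_Qx-Qx^2/2}d\pP_0(x)$, and let $\nu$ be the marginal law of $x$.

\begin{lem}[Log-Concavity]\label{lem:logconcave}
For every $\zeta$, the density $d\nu/d\pP_0$ is the restriction of a positive log-concave function on $\R$.
\end{lem}

\begin{proof}
By \eqref{eq:pde} and It\^o's formula, $d\Phi(u,B_u)=\partial_h\Phi\,dB_u-\frac12\zeta(u)(\partial_h\Phi)^2du$. By Girsanov's theorem, the law of $X$ therefore has density
\[
\exp\Big(\int_0^Q\zeta(u)\,d\Phi(u,B_u)\Big)=\exp\Big(\Phi(Q,B_Q)-\int\Phi(u,B_u)\,d\zeta(u)\Big)
\]
with respect to Wiener measure. The factor $e^{\Phi(Q,B_Q)}$ cancels the normalization of the conditional law of $x$. The Cameron--Martin formula then gives
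\[
\frac{d\nu}{d\pP_0}(x)=\E\exp\Big(-\int\Phi(u,B_u+ux)\,d\zeta(u)\Big).
\]
The integrand is jointly log-concave in $(x,B)$. Approximating the integral against $\zeta$ by finite sums and applying Pr\'ekopa's theorem \cite{Pre} proves the claim.
\end{proof}

\begin{lem}[Susceptibility]\label{lem:susc}
If $s_0=0$, then $M(0)=0$ and $\lim_{\mu\to0}M(\mu)/\mu<1$.
\end{lem}

\begin{proof}
We have $\samp(\lambda)=0$ for all $\lambda<1$. Since $\psi\geq\psi_\lin$, this forces $\E x^0=0$ and $v\leq1$. By \eqref{eq:grad} at $u=0$ and the continuity of the Parisi measure,
\[
M(\mu)=\mu v\chi_0+o(\mu),\qquad\text{where }\chi_0=\partial_h^2\Phi(0,0)\text{ is computed at }\mu=0 .
\]
(For Ising spins this identification of the susceptibility is in \cite{Pei}.) It remains to show that $\chi_0<1$.

If $q(0)>0$, then $\chi_q$ is not constant, so $\chi_0=\E\chi_q<\Gamma'(q)^{1/2}\leq1$.

If $q(0)=0$, then $\Gamma(0)=0$, and so $\int x\,d\nu=m_0=0$. By (P2), an integration by parts, and the identity $\Gamma(u)=u$ on $\supp\zeta$,
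\[
\chi_0=\E\chi_Q+\int_0^Q\zeta(u)\Gamma'(u)\,du=\int x^2d\nu-\int u\,d\zeta(u).
\]
The last integral is positive by Lemma~\ref{lem:noRS}. Let $w$ be the log-concave density of Lemma~\ref{lem:logconcave}. The set $\{w\geq1\}\cap[-C,C]$ is a nonempty interval $[\alpha,\alpha']$. Hence $(x-\alpha)(x-\alpha')(w(x)-1)\leq0$ on $[-C,C]$. Integrate this against $\pP_0$. Since $\nu$ and $\pP_0$ have the same mass and the same mean, we find $\int x^2d\nu\leq v\leq1$. So $\chi_0<1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interval}]
Recall that $\Xi'(\mu)=M(\mu)-\mu$. If $s_0=0$, take $\mu_\pm=\pm\delta$ with $\delta$ small. By Lemma~\ref{lem:susc}, the derivatives have the right signs and $0$ is the only critical point.

Let $s_0>0$. Since $\psi_\lin(s_0)<s_0$, Lemma~\ref{lem:overlap}(ii) gives $\delta>0$ such that
\begin{equation}\label{eq:small}
0<|\mu|\leq\delta\ \text{ and }\ \mu^2\geq s_0q(\mu)\quad\Longrightarrow\quad|M(\mu)|<|\mu| .
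\end{equation}
Let $\mu_+$ be the smallest $\mu\geq\delta$ with $\mu^2\geq s_0q(\mu)$. It exists because $q$ is bounded and continuous. Either $\mu_+=\delta$ or $\mu_+^2=s_0q(\mu_+)$. So $\Xi'(\mu_+)<0$, by \eqref{eq:small} or by Lemma~\ref{lem:rigid}. Define $\mu_-\leq-\delta$ in the same way. A critical point in $[\mu_-,\mu_+]$ satisfies $\mu^2\leq s_0q(\mu)$: this follows from \eqref{eq:small} if $|\mu|\leq\delta$, and from the choice of $\mu_\pm$ otherwise.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

For the posterior at an arbitrary $\lambda$, let $P_\lambda(\mu)$ be the value of \eqref{eq:parisi} with $\beta^2=\lambda$ and $\kappa=0$. Put $\Xi_\lambda(\mu)=P_\lambda(\mu)-\mu^2/(2\lambda)$. Since $\beta^2+\bc=0$, we have $\bar\varphi_\lambda(M)=\lambda M^2/2-P_\lambda^*(M)$. Fenchel's inequality gives
\begin{equation}\label{eq:fenchel}
\bar\varphi_\lambda(M)\leq\Xi_\lambda(\lambda M),\quad\text{with equality when }\Xi_\lambda'(\lambda M)=0 .
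\end{equation}
Together with the replica symmetric formula \cite{BDM,LM}, this shows that the limiting free energy is
\begin{equation}\label{eq:F}
F(\lambda)=\sup\bar\varphi_\lambda=\sup\Xi_\lambda=\sup_{s\geq0}\Big(\frac12\int_0^s\psi(u)\,du-\frac{s^2}{4\lambda}\Big).
\end{equation}

We keep the normalization $\lambda_0=1$ and take $I=[\mu_-,\mu_+]$ from Proposition~\ref{prop:interval}. Every maximizer $\mu$ of $\Xi$ on $I$ is interior, hence critical. It therefore satisfies
\begin{equation}\label{eq:slope}
\frac{\mu^2}2-\frac{q(\mu)^2}4\leq\frac{s_0q(\mu)}2-\frac{q(\mu)^2}4\leq\frac{s_0^2}4 .
\end{equation}

\subsection{The interval is a spurious well}
The function $\Xi_\lambda(\lambda M)$ is jointly continuous. For $\lambda$ near $1$, its maximum over $M\in I$ is thus still larger than its values at the endpoints. By \eqref{eq:fenchel},
\[
V(\lambda):=\max_I\bar\varphi_\lambda=\max_{M\in I}\Xi_\lambda(\lambda M)>\max_{\partial I}\bar\varphi_\lambda ,
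\]
and $V$ is continuous near $1$. Since $F$ is also continuous, it suffices to show that $V(1)<F(1)$.

Suppose that some $\mu\in I$ has $\Xi(\mu)=F(1)$. By the envelope theorem, the derivative of $\lambda\mapsto\Xi_\lambda(\mu)$ at $1$ is $\mu^2/2-\frac14\int u^2d\zeta$. By \eqref{eq:slope} this is at most $s_0^2/4$. Hence, as $\tau\downarrow0$,
\[
F(1-\tau)\geq F(1)-\tau s_0^2/4+o(\tau).
\]
On the other hand, \eqref{eq:area} shows that at $\lambda=1$ every maximizer of the last expression in \eqref{eq:F} is at least $s_1$. So $F(1-\tau)\leq F(1)-\tau s_1^2/4+o(\tau)$. This is a contradiction, because $s_1>s_0$.

\subsection{The error in the well}
In \eqref{eq:parisi} at $\lambda=1+\tau$, use as a trial measure the Parisi measure at $\lambda=1$ and $\mu=M$. This gives
\[
\bar\varphi_{1+\tau}(M)\leq\frac{(1+\tau)M^2}2-M^2+P_{1+\tau}(M)\leq\Xi(M)+\tau\Big(\frac{M^2}2-\frac{q(M)^2}{4(1+\tau)}\Big).
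\]
By the continuity of $q$ and \eqref{eq:slope},
\begin{equation}\label{eq:Vslope}
V(1+\tau)\leq V(1)+\tau s_0^2/4+o(\tau).
\end{equation}

For the Gaussian channel, let $V_N(\lambda)=\frac1N\E_W\log\int_{R_{1,0}\in I}e^{H_N(\bx)}d\pP_0^{\otimes N}(\bx)$. For each $\lambda$ near $1$, the maximum defining $V(\lambda)$ is interior. So Theorem~\ref{thm:ldp} and Gaussian concentration give $V_N(\lambda)\to V(\lambda)$ almost surely. Gaussian integration by parts gives
\[
4V_N'(\lambda)=2\E_W\langle R_{1,0}^2\rangle_I-\E_W\langle R_{1,2}^2\rangle_I+O(1/N).
\]
The error in \eqref{eq:mse} is therefore $(\E(x^0)^2)^2-4V_N'(\lambda)+o(1)$. The restricted free energy is convex in $(\beta,\bb,\bc)$ with bounded gradient, so $V_N''\geq-K$ near $1$ for some constant $K$. Consequently
\[
\limsup_{N\to\infty}V_N'(\lambda)\leq\frac{V(\lambda+\tau)-V(\lambda)}\tau+K\tau .
\]
By \eqref{eq:Vslope}, we can fix $\tau>0$ so that the right side is less than $(s_0^2+\epsilon)/4$ at $\lambda=1$. By continuity, the same holds for $\lambda$ near $1$. Since $s_0=\psi(s_0)$, this proves \eqref{eq:mse}. \qed

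\begin{proof}[Proof of Corollary~\ref{cor:mix}]
This is the usual bottleneck argument. The bound on $\pG_N(R_{1,0}\in I)$ follows from Theorem~\ref{thm:ldp}. Let $J$ be the set of points of $I$ within distance $C\delta$ of $\partial I$. For small $\delta$ and $c$, upper semicontinuity gives $\max_J\bar\varphi_\lambda<\max_I\bar\varphi_\lambda-3c$. By invariance, the probability that $R_{1,0}\in J$ at any given step is at most
\[
\pG_N(R_{1,0}\in J)/\pG_N(R_{1,0}\in I)\leq e^{-3cN}.
\]
One step changes $R_{1,0}$ by at most $C\delta$, so the chain must visit $J$ before it leaves $I$. A union bound over the steps concludes.
\end{proof}

\section{Stability of states and proof of Theorem~\ref{thm:temp}}\label{sec:temp}

\subsection{A stability inequality}
Fix $s=a^2$ with $a>0$, and write $y=ax^0+Z$ and $\eta=\eta_a$. The logarithmic derivative of the density of $y$ is $a\eta(y)-y$. So the operator
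\[
Lf=-f''+(y-a\eta)f'
\]
satisfies $\E[f_1Lf_2]=\E[f_1'f_2']$, where all functions are evaluated at $y$.

\begin{lem}[A Projection Formula]\label{lem:proj}
We have $\tilde\psi(s)=\min_{t\geq0}\E\big(\eta-t(L\eta-\eta)\big)^2$. If $f$ is smooth and Lipschitz and $\E[f'\eta']\leq\E[f\eta]$, then $\E[f\eta]\leq(\tilde\psi(s)\,\E f^2)^{1/2}$. Moreover $\psi_\lin(s)\leq\tilde\psi(s)$.
\end{lem}

\begin{proof}
Let $v_2$ and $v_3$ be the second and third central moments of $x^0$ given $y$. Then $\eta'=av_2$ and $\eta''=sv_3$. By \cite{GWSV}, $\psi'=\E v_2^2$ and $\psi''=\E[v_3^2-2v_2^3]$. So $\E[\eta L\eta]=s\psi'$. From $(L\eta)'=L(\eta')+(1-a\eta')\eta'$ we get
\[
\E(L\eta)^2=\E(\eta'')^2+\E[(1-a\eta')(\eta')^2]=s^2\psi''+s^2\E v_2^3+s\psi' .
\]
Thus $\E[\eta(L\eta-\eta)]=s\psi'-\psi$, and $\E(L\eta-\eta)^2$ is the denominator in \eqref{eq:tildepsi}. Minimizing over $t$ proves the formula.

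The assumption on $f$ says that $\E[f(L\eta-\eta)]\leq0$. Hence $\E[f\eta]\leq\E[f(\eta-t(L\eta-\eta))]$ for $t\geq0$, and the Cauchy--Schwarz inequality gives the second claim. Finally, the best affine predictor $f$ satisfies
\[
\E[f'\eta']=\frac{sv}{1+sv}\,\E v_2\leq\psi_\lin(s)=\E[f\eta]=\E f^2 ,
\]
so the second claim implies the third.
\end{proof}

\begin{prop}[Forbidden Channels]\label{prop:stab}
Let $(S,M)$ be a local maximizer of \eqref{eq:norm}, for any $\pi$, $\gamma$ and $b$. Let $q$ be the bottom of the Parisi measure at $(\kappa,\mu)=(\gamma S,bM)$. If $\mu\neq0$, then $q>0$, and $s=\mu^2/q$ satisfies $s\leq b^2\tilde\psi(s)$.
\end{prop}

\begin{proof}
By \eqref{eq:crit}, $\E[x^0m_q]=M\neq0$, so $q>0$. Reflecting the spins if necessary, assume that $\mu>0$. Put $a=\mu/\sqrt q$, $Z=B_q/\sqrt q$ and $f(y)=\partial_h\Phi(q,\sqrt q\,y)/\sqrt q$. The function $f$ is nondecreasing, and by Lemma~\ref{lem:bottom},
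\begin{equation}\label{eq:f}
\E f^2=1,\qquad\E(f')^2\leq1,\qquad a=b\,\E[f\eta].
\end{equation}
We must show that $(\E[f\eta])^2\leq\tilde\psi(s)$. If $b<0$, then $0>\E[f\eta]\geq\E f\,\E\eta\geq-|\E x^0|$, because $f$ and $\eta$ are both nondecreasing. The claim follows from $(\E x^0)^2\leq\psi_\lin\leq\tilde\psi$. So let $b>0$. By Lemma~\ref{lem:proj}, it suffices to prove that $\E[f'\eta']\leq\E[f\eta]$.

\smallskip
\textit{Transporting the state.} For $r\geq a$ let $y_r=rx^0+Z$. Its density $p_r$ satisfies $\partial_rp_r+(\eta_rp_r)'=0$. So the flow defined by $\partial_r\Theta_r=\eta_r\circ\Theta_r$ and $\Theta_a=\mathrm{id}$ carries $p_a$ to $p_r$. Since $\eta_r'\geq0$, we have $\Theta_r'\geq1$. Hence $f_r=f\circ\Theta_r^{-1}$ satisfies $\E f_r'(y_r)^2\leq1$.

Let $\hat X$ solve \eqref{eq:sde} on $[q,Q]$, starting from $\hat X_q=\sqrt q\,\Theta_r^{-1}(y_r)$. The law of $(\hat X_u,B_u-B_q)_{u\geq q}$ does not depend on $r$. Put $\hat m_u=\partial_h\Phi(u,\hat X_u)$ for $u\geq q$, so that $\hat m_q=\sqrt q\,f_r(y_r)$. Extend $\hat m$ to $[0,q]$ as a martingale in the filtration generated by $x^0$ and $B$. Let $\hat\Gamma$ and $\hat D$ be defined from $\hat m$ as $\Gamma$ and $D$ were from $m$. Then $\hat\Gamma=\Gamma$ on $[q,Q]$. On $[0,q]$, Jensen's inequality gives $\hat\Gamma'\leq\E f_r'(y_r)^2\leq1$, and so $\hat\Gamma(u)\geq u$. It follows that $\min\hat D=D(q)$.

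\smallskip
\textit{A lower bound on the potential.} We use $\hat m$ as a dual certificate, in the spirit of Mourrat's martingale form of the Parisi formula \cite{Mou}. Let $k(r)=\E[x^0f_r(y_r)]$ and $\hat M=\sqrt q\,k(r)$. Take any $(\zeta',\kappa',\mu')$. Apply (P3) with $\alpha=\hat m$, and bound the terminal condition, which is convex in $(\kappa,h)$, by its tangent plane at $(\kappa,\hat X_Q)$. Since $\E[\hat m_Q\hat m_u]=\hat\Gamma(u)$ and $\E\,\partial_\kappa\Phi(Q,\hat X_Q)=S$, we obtain
\begin{multline*}
\cP(\zeta';\kappa',\mu')-\kappa'S-\mu'\hat M\\
\geq\E\big[\Phi(Q,\hat X_Q)-\hat m_Q\hat X_Q\big]-\kappa S+\frac{Q^2}4+\E[\hat m_QB_Q]+\frac12\int\hat D\,d\zeta' .
\end{multline*}
The last integral is at least $D(q)$, and $\E[\hat m_QB_Q]=q\,\E[Zf_r(y_r)]+\E[\hat m_Q(B_Q-B_q)]$. In the resulting bound, only $q\,\E[Zf_r(y_r)]$ depends on $r$. For $r=a$ and $(\zeta',\kappa',\mu')=(\zeta,\kappa,\mu)$, all the inequalities are equalities and the left side is $-P^*(S,M)$. Taking the infimum over $(\zeta',\kappa',\mu')$, we conclude that
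\begin{equation}\label{eq:gain}
\varphi(S,\hat M)-\varphi(S,M)\geq q\,(\mathcal V(r)-\mathcal V(a)),\qquad\mathcal V(r)=\frac b2k(r)^2+\E[Zf_r(y_r)].
\end{equation}

\smallskip
\textit{The second variation.} Since $\partial_rf_r=-\eta_rf_r'$, the derivative of $r\mapsto f_r(y_r)$ is $(x^0-\eta_r(y_r))f_r'(y_r)$. Conditioning on $y_r$ and using $Z=y_r-rx^0$ gives
\[
k'(r)=\E\big[f_r'(y_r)\Var(x^0\mid y_r)\big],\qquad\mathcal V'(r)=(bk(r)-r)\,k'(r).
\]
By \eqref{eq:f}, $bk(a)=a$. If $bk'(a)>1$, then $\mathcal V'>0$ just to the right of $a$, and \eqref{eq:gain} contradicts local maximality. So $bk'(a)\leq1$, and
\[
\E[f'\eta']=ak'(a)\leq a/b=\E[f\eta]. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:temp}}

\textit{Uniformity along the path.} Given $\bx^0$, the variables $\partial_wg_k(Y_{ij},0)$ are independent, bounded or Gaussian, and have means $O(N^{-1/2})$. The matrix they form has operator norm $O(\sqrt N)$ almost surely. By Taylor's formula,
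\[
\sup_\bx\Big|\sum_{i<j}\Big(g_k\Big(Y_{ij},\frac{x_ix_j}{\sqrt N}\Big)-g_k(Y_{ij},0)\Big)\Big|=O(N).
\]
Hence there is a deterministic modulus of continuity $\omega$ such that almost surely, for large $N$, we have $\pG_{N,\theta}\leq e^{N\omega(|\theta-\theta'|)}\pG_{N,\theta'}$ for all $\theta,\theta'$. The rate function is therefore jointly lower semicontinuous in $(\theta,S,M)$. Its zero set $\cE$, which consists of all the equilibrium states, is compact. Applying Theorem~\ref{thm:ldp} on a fine finite grid of levels, we find for each $r>0$ a constant $c>0$ such that almost surely, for large $N$,
\begin{equation}\label{eq:unif}
\sup_\theta\pG_{N,\theta}\big(\mathrm{dist}((\theta,R_{1,1},R_{1,0}),\cE)\geq r\big)\leq e^{-4cN}.
\end{equation}

\smallskip
\textit{Splitting the equilibrium states.} Take $(\theta,S,M)\in\cE$, and let $\beta,\bb,\bc$ be the parameters at level $\theta$. Tilt the prior at that level by $e^{(\beta^2+\bc)Sx^2/2}$, and let $\pi$ be the resulting law of $\sqrt\beta\,x$. Let $\mu=\bb M/\sqrt\beta$, with $\mu=0$ if $\beta=0$. These are the prior and the field of \eqref{eq:crit}, after rescaling and absorbing $\kappa$. Since $|\bb|\leq\sqrt\lambda\,\beta$, they are continuous on $\cE$. By Lemma~\ref{lem:bottom}, so is $q=q(\pi,\mu)$. Split $\cE$ into
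\[
\cE_-=\{\mu^2\leq sq\},\qquad\cE_+=\{\mu^2>sq\}.
\]
The set $\cE_-$ is closed and contains the equilibrium states at $\theta=0$.

The set $\cE_+$ is closed as well. Indeed, a limit point of $\cE_+$ that is not in $\cE_+$ has $\mu^2=sq$. Since $b^2\tilde\psi(s)\leq\lambda\tilde\psi(s)<s$, Proposition~\ref{prop:stab} shows that $\mu=0$ there. But on $\cE_+$ we have $\mu\neq0$, and \eqref{eq:crit} and Lemma~\ref{lem:overlap}(ii) give
\[
|\mu|=|b\,\partial_\mu P|\leq|\mu|\sqrt{\lambda\psi_\lin(s)/s}+O(\mu^2).
\]
As $\lambda\psi_\lin(s)\leq\lambda\tilde\psi(s)<s$, the field $\mu$ is bounded away from zero on $\cE_+$. So no such limit point exists.

On $\cE_-$ we have $M^2\leq\psi(s)S$. For $\beta>0$, this follows from Lemma~\ref{lem:overlap}(i) and \eqref{eq:grad}, which give $\beta M^2\leq q\psi(s)$ and $q\leq\beta S$. For $\beta=0$, the argument for \eqref{eq:crit} shows that $S$ is the second moment of the tilted prior and that $M$ is $\E x^0$ times its mean. Then $M^2\leq(\E x^0)^2S\leq\psi(s)S$.

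\smallskip
\textit{Conclusion.} The compact sets $\cE_-$ and $\cE_+$ are disjoint. Choose $r$ and $\delta$ so small that one step cannot connect their $r$-neighborhoods, and that $M^2\leq\psi(s)S+\epsilon$ on the $r$-neighborhood of $\cE_-$. At every step, the law of the chain has density at most $1/p_0$ with respect to the invariant mixture. By \eqref{eq:unif} and a union bound, the chain stays within distance $r$ of $\cE$ for $e^{cN}$ steps, except with probability $O(e^{-2cN})$. By Theorem~\ref{thm:ldp} at $\theta=0$, it starts within distance $r$ of $\cE_-$, except with exponentially small probability. So it remains within distance $r$ of $\cE_-$. After decreasing $c$, this is the first claim.

If some equilibrium state has $M^2>\psi(s)S$, then $\cE_+$ is nonempty. The projections of $\cE_-$ and $\cE_+$ onto $[0,1]$ are then nonempty closed sets that cover it. They must intersect, which is the second claim. \qed

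\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The function $\lambda_0\psi(s)-s$ vanishes at $s_0$ and is nonnegative near $s_0$. So $s_0\psi'(s_0)=\psi(s_0)$. Write $A=\psi''(s_0)$ and $A'=\E v_2^3$ at $s_0$, so that $A>A'>0$. As $s\downarrow s_0$, \eqref{eq:tildepsi} gives
\[
\lambda_0\tilde\psi(s)-s=\lambda_0\Big(\frac A2-\frac{A^2}{A+A'}+o(1)\Big)(s-s_0)^2 .
\]
This is negative for $s$ slightly larger than $s_0$, and the inequality persists for $\lambda$ near $\lambda_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sparse} - Sparse Signals}\label{sec:sparse}

\subsection{Message passing and tempering}
Fix $s=a^2$. As $\rho\to0$, the function $\eta_a/\rho$ converges to $e^{ay-s/2}$ together with its first two derivatives, and all three are dominated by a multiple of $e^{ay}$. Thus $\psi(s)/\rho^2\to e^s$, locally uniformly by monotonicity. Under the weight $e^{2aZ-2s}$, the variable $Z$ has mean $2a$. So for each $t\geq0$,
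\[
\rho^{-2}\,\E\big(\eta-t(L\eta-\eta)\big)^2\longrightarrow e^s\,\E\big(1-t(aZ+s-1)\big)^2 .
\]
For $s=2$ and $t=1/3$, the limit is $2e^2/3$. By Lemma~\ref{lem:proj}, $\limsup\lambda\tilde\psi(2)\leq2e^2\ell/3$, which is less than $2$ when $\ell<3/e^2$. Since $e^2<8$, this proves (c).

If $\ell>1/e$, then $\ell e^s>s$ for all $s$. So $\lambda\psi(s)>s$ on any fixed interval $[0,A]$ once $\rho$ is small. Testing $x^0$ against the indicator of $\{y>a/2\}$ gives $\lambda\psi(s)\geq\ell(1-p)^2/(\rho+p)$, where $p=\pP(Z>a/2)\leq e^{-s/8}$. For $A$ large, this exceeds $s$ on $[A,(1-\epsilon)\ell/\rho]$. Hence $\psi(\samp)=\samp/\lambda\geq(1-\epsilon)\rho$, which is (a).

\subsection{The well of the posterior}
We use the notation of \eqref{eq:fenchel}, without rescaling the spins. Clearly $\Xi_\lambda'(0)>0$. We show that $\Xi_\lambda'(1)<0$. Let $(S,M)=\nabla P(0,1)$, and let $\Phi$ correspond to the Parisi measure there.

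Since $x^2=x$ on $\{0,1\}$, we have $\chi_Q=m_Q-m_Q^2$. Applying (P2) to the diffusion started at $h$ gives
\[
\partial_h^2\Phi(0,h)\leq\E[m_Q-m_Q^2]+\E m_Q^2-m_0^2\leq\partial_h\Phi(0,h).
\]
By \eqref{eq:grad}, $M=\rho\,\partial_h\Phi(0,1)$ and $S=\E\,\partial_h\Phi(0,x^0)\geq\partial_h\Phi(0,0)$. Therefore $M\leq e\rho S$.

To bound $S$, consider \eqref{eq:ham} with $\beta^2=-\bc=\lambda$ and $\bb=0$. By Theorem~\ref{thm:ldp}, $-P^*(S,M)$ is at most the free energy of the configurations with about $SN$ ones. To exponential order, there are at most $e^{NS\log(e/S)}$ of them. Each has prior mass at most $(1-\rho)^Ne^{-SN}$ when $\rho\leq1/4$, and each satisfies $\E e^{H_N/2}=e^{-N\lambda S^2/16}$. From $\sum e^{H_N}\leq(\sum e^{H_N/2})^2$ and Markov's inequality, we get
\[
-P^*(S,M)\leq\log(1-\rho)-S+2S\log(e/S)-\lambda S^2/8 .
\]
On the other hand, $M\leq S$, and $M-P^*(S,M)=P(0,1)\geq\log(1-\rho)$ because $\Phi\geq\log(1-\rho)$. Thus $\lambda S\leq16\log(e/S)$, which implies $\lambda S\leq16\log\lambda$. Since $16e<44$,
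\[
\lambda\,\Xi_\lambda'(1)=\lambda M-1\leq16e\rho\log\lambda-1<0 .
\]

So $\Xi_\lambda$ attains its maximum over $[0,1]$ only in the interior. By \eqref{eq:fenchel}, the same holds for $\bar\varphi_\lambda$ over $[0,1/\lambda]$. The trial measure $\delta_0$ bounds this maximum by $\rho\log(1+(e-1)\rho)\leq2\rho^2$. Keeping only the configuration $\bx=\bx^0$ gives $F(\lambda)\geq\lambda\rho^2/4-\rho\log(e/\rho)$, which is larger for small $\rho$. This proves (b).

\subsection{A prior without uninformative wells}

\textit{The denoiser.} Since $\ell>1/e$, there is $\sigma\in(0,1)$ with $\sqrt\ell\,\sigma e^{1-\sigma^2/2}>1$. For $K>1$, let
\[
f(y)=\frac K{1+e^{-\sigma(y-y_0)}},\qquad\text{with $y_0$ chosen so that }\E f(Z)^2=1 .
\]
Since $0<f'\leq\sigma f$, we have $\E f'(Z)^2\leq\sigma^2$. As $K\to\infty$, we have $Ke^{-\sigma y_0}\to e^{-\sigma^2}$. We claim that for large $K$,
\begin{equation}\label{eq:ascend}
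\sqrt\ell\,\E f(a+Z)>a\qquad\text{for all }0\leq a\leq(1-\epsilon)\sqrt\ell\,K .
\end{equation}
On a fixed interval $[0,A]$, the left side converges uniformly to $\sqrt\ell\,e^{\sigma a-\sigma^2/2}$, which exceeds $a$ by the choice of $\sigma$. On $[A,2y_0]$, with $A$ large, use $\E f(a+Z)\geq\frac14K\min(e^{\sigma(a-y_0)},1)$ and $y_0=O(\log K)$. For $a\geq2y_0$, we have $\E f(a+Z)\geq(1-o(1))K$. This proves \eqref{eq:ascend}. Fix such a $K$, with $K^2\geq3/\epsilon$.

\smallskip
\textit{The prior.} For an integer $n$, put $q=\sigma n/K$ and $c=\sigma/\sqrt q$, and let
\[
\pi(\{ck\})\propto\binom nk e^{-\sigma y_0k+\sigma^2k^2/2},\qquad0\leq k\leq n .
\]
Its largest atom is $cn=K\sqrt q$. We take $\pP_X$ to be the image of $\pi$ under $x\mapsto\lambda^{-1/4}x$. With $g=g^0$, this is the model \eqref{eq:norm} with prior $\pi$, $\gamma=0$ and $b=\sqrt\lambda$. By construction, $\partial_h\Lambda(q,\sqrt q\,y)=\sqrt q\,f(y)$.

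We check that for large $n$ the Parisi measure at $\mu=0$ is $\delta_q$. For this measure, $\Gamma(q)=q$ and $\Gamma'\leq\sigma^2$ on $[0,q]$, so $\Gamma(u)\geq u$ there. Given $X_q=\sqrt q\,Z$, the spin $x$ in the description following \eqref{eq:rs} is $c$ times a binomial variable, with variance $f'(Z)$. So $\Gamma\leq q+\E f'(Z)<q+1$. As $n\to\infty$, the centered spin converges in law to a Gaussian with variance $f'(Z)$. It is uniformly sub-Gaussian, because $nc^2=\sigma K$. Its posterior variance given $tx+B_t$ therefore converges to that of the Gaussian limit, locally uniformly in $t$ and in the centered observation, and has bounded moments. Hence, uniformly in $t\in[0,1]$,
\[
\Gamma'(q+t)\longrightarrow\E\Big(\frac{f'(Z)}{1+tf'(Z)}\Big)^2\leq\sigma^2<1 .
\]
For large $n$ we get $\Gamma(u)\leq u$ for all $u\geq q$, and (P4) applies. Fix such an $n$, with $q\geq1$.

\smallskip
\textit{The sparse limit.} We have
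\[
\cP(\zeta;0,\mu)=\cP(\zeta;0,0)+\rho\big(\Phi_{\zeta,0}(0,\mu)-\Phi_{\zeta,0}(0,0)\big).
\]
By uniqueness, the Parisi measure at $\mu$ converges to $\delta_q$ as $\rho\to0$, locally uniformly in $\mu$. By \eqref{eq:crit}, a local maximizer $(S,M)$ has $\mu=\sqrt\lambda\,M=\sqrt\ell\,\partial_h\Phi(0,\mu)$, which lies in the fixed interval $[0,\sqrt{\ell q}\,K]$. With $a=\mu/\sqrt q$, it follows that, uniformly over local maximizers,
\[
a=\sqrt\ell\,\E f(a+Z)+o(1),\qquad S=q+\E f'(Z)+o(1).
\]
For small $\rho$, \eqref{eq:ascend} forces $a\geq(1-\epsilon)\sqrt\ell\,K$. Thus $M\geq(1-\epsilon)\rho K\sqrt q$ and $S\leq3q\leq\epsilon K^2q$. Undoing the scaling proves (d), with $x_*=\lambda^{-1/4}K\sqrt q$. \qed

\end{document}
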